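# Collaborative Learning with Corrupted Agents: The Optimal Reliability of a Sampling Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a group of agents that learn the best of $K$ Bernoulli arms while remembering one arm each. An agent samples a peer, pulls the recommended arm, and adopts it if the pull succeeds. When peers are sampled uniformly, for instance by fully mixed Metropolis–Hastings walks, the group tolerates a fraction of corrupted agents proportional to the gap $\Delta$ between the two best arms. We ask how much more can be tolerated by changing only who samples whom, and we determine the answer up to constant factors. If the corrupted agents are placed at random, the best symmetric sampling kernel tolerates a fraction $\Theta(\sqrt\Delta)$. If an adversary places them after seeing the kernel, no symmetric kernel tolerates more than $O(\Delta)$. Without symmetry, the optimal tolerance against either adversary is $\Theta(1/\log(1/\Delta))$, and for random placement we find the leading constant. The learning rule and the memory are the same throughout.

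## 1 Introduction

Agents with very little memory can solve a multi-armed bandit problem by imitation. In the dynamics studied in [1]–[3], an agent keeps a single preferred arm. In every round it tries an arm recommended by a peer and switches to that arm if it receives a reward. Better arms are adopted more often, so the best one spreads.

Li et al. [1] carried this dynamics to general graphs. They spread recommendations by Metropolis–Hastings random walks (MHRWs), run until every agent samples its peers almost uniformly. They also allowed a fraction $\tau$ of the agents to give false recommendations. Let $p_1>p_2$ be the two largest mean rewards. They showed that the share of honest agents holding the best arm drifts upward until it reaches $\alpha$, provided that

$$\tau\le\frac{(1-\alpha)(p_1-p_2)}{(1-\alpha)p_1+\alpha p_2}.\tag{1}$$

This tolerance is linear in the gap $\Delta=p_1-p_2$. It does not depend on the graph, because full mixing erases the topology. It is therefore unclear whether (1) is a limitation of the learning rule or of the way recommendations are spread. *If the rule and the memory stay fixed, how reliable can the sampling network make the group?*

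In this paper we answer this question for symmetric kernels, which include MHRWs of every length on every graph, and for arbitrary kernels. For fixed $\alpha,p_2\in(0,1)$ and $\Delta\to0$, the largest tolerable $\tau$ in a large group is as follows.

| Sampling kernel | Random corruption | Targeted corruption |
|---|---|---|
| Uniform, as in [1] | $\Theta(\Delta)$ | $\Theta(\Delta)$ |
| Best symmetric | $\Theta(\sqrt\Delta)$ | $\Theta(\Delta)$ |
| Best overall | $(1+o(1))\dfrac{\ln(1/\alpha)}{\log_2(1/\Delta)}$ | $\Theta\!\left(\dfrac1{\log(1/\Delta)}\right)$ |

Three ideas lead to these results.

- **Amplifying.** A small group of $k$ agents can raise the ratio $p_1/p_2$ to the power $k$ with symmetric links, and to the power $2^k-1$ with asymmetric links. It must be small enough to escape corruption.
- **Exploring.** No network does substantially better. We trace an adoption backwards in time and bound how much it can be reinforced inside any set of $k$ agents. Every new agent in the trace may be corrupted.
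- **Targeting.** We treat random-walk trajectories as voters who rank the agents in order of first visit. Corrupting an approximately stable committee of this election extinguishes the best arm under any symmetric kernel.

Sec. 2 reviews earlier work and Sec. 3 gives the model. We construct our kernels in Sec. 4 and prove the upper and lower bounds in Sec. 5. Sec. 6 evaluates the guarantees, and Sec. 7 concludes.

## 2 Related Work

The sample-and-adopt dynamics was analyzed on complete graphs in [2] and on regular and doubly stochastic graphs in [3]. Related memoryless protocols are studied in [4]. The closest work to ours is [1], and (1) is the best corruption guarantee we know for this dynamics. Robust multi-agent bandit algorithms such as [5] keep reward statistics and block suspicious neighbors, which requires much more memory.

With two arms, the dynamics is a biased voter model and the corrupted agents are zealots [6], [7]. Topology is known to affect how far zealots can promote an inferior option. This was shown for particular network families, through simulations and approximations, in [8] and [9]. In contrast, we optimize over all networks and prove matching bounds.

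Networks that magnify a fitness advantage are known as amplifiers of selection [10]. Our symmetric construction uses the hub-and-periphery layout familiar from that literature [11]. The objective there is the fixation probability of one mutant, which symmetric weights cannot improve [10]. Our results show that they can nevertheless improve reliability.

We borrow three further ideas. Our asymmetric construction adapts the *nested hysteresis* of Owen and Horowitz [12], which gives a molecule with $k$ binding sites sensitivity $2^k-1$. Our contribution is to realize it by imitation alone. Lemma 4(b) follows their use of the Markov chain tree theorem. The backward process in Sec. 5.2 is the standard dual of the biased voter model [13]. Finally, approximately stable committees were shown to exist by Jiang, Munagala and Wang [14], and we use the sharper form of Charikar et al. [15].

## 3 System Model and Problem Description

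We describe the network in Sec. 3.1, the learning rule in Sec. 3.2 and the adversary in Sec. 3.3. Table 1 collects the notation.

**Table 1. Notation.**

| Symbol | Meaning |
|---|---|
| $N,\ K,\ \tau$ | Number of agents, number of arms, corrupted fraction |
| $\Delta,\ \rho,\ \ell$ | $p_1-p_2$, $\ p_1/p_2$, $\ \log_2(1/\Delta)$ |
| $\theta$ | $\ln\frac{p_1(1-p_2)}{p_2(1-p_1)}$, which is $\Theta(\Delta)$ for fixed $p_2$ and small $\Delta$ |
| $W(i,S)$ | Probability that agent $i$ samples a member of $S$ |
| $H$ | Largest expected hitting time of the Markov chain $W$ |
| $Q_1(t)$ | Fraction of honest agents holding the best arm after round $t$ |

### 3.1 Multi-Agent Graph

A *kernel* is an $N\times N$ stochastic matrix $W$, with self-loops allowed. In each round, every agent $i$ independently samples one agent from $W(i,\cdot)$. A sequence of kernels $(W_N)$ is *admissible* if they are irreducible and $H\le N^{O(1)}$.

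The MHRW of [1] crosses an edge $ij$ with probability $\Psi(i,j)=\min\{1/d_i,1/d_j\}$, where $d_i$ is the degree of $i$. Sampling the endpoint of an $n$-step walk gives the symmetric kernel $\Psi^n$. On connected non-bipartite graphs these kernels are admissible, since the nontrivial eigenvalues of $\Psi$ have modulus at most $1-N^{-O(1)}$. As $n\to\infty$ they tend to the uniform kernel $\overline W\equiv1/N$. If weighted proposals are allowed, every symmetric kernel is a Metropolis–Hastings kernel for the uniform distribution.

In [1] an agent chooses among the tokens that reach it. We work with independent samples and do not model token traffic.

### 3.2 Collaborative Learning with Limited Memorization

The arms $a_1,\dots,a_K$ give independent Bernoulli rewards with means $1>p_1>p_2\ge\dots\ge p_K$, where $p_2>0$. An agent remembers only its adoption, which is an arm or is null. All adoptions are initially null.

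In each round an honest agent takes the adoption of the sampled agent as its recommendation. If its own adoption is null, then with a fixed probability $\mu>0$ it replaces the recommendation by a uniformly random arm. It pulls the resulting arm, if there is one, and adopts it if the reward is 1. These are the sampling and adopting stages of [1]. We write $x_0=\mu p_1/K$.

### 3.3 Adversary Model

The kernel is chosen first, and then a set of agents is corrupted for all time. Under *random* corruption, each agent is corrupted independently with probability $\tau$. Under *targeted* corruption, the adversary sees $W$ and chooses at most $\tau N$ agents. We assume $0<\tau\le1/2$.

At the start of every round, the corrupted agents choose their recommendations as arbitrary functions of the history. As in [1], they do not alter the recommendations of others.

The *accuracy* of an admissible sequence is

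$$\liminf_{c\to\infty}\ \liminf_{N\to\infty}\ \inf_{\text{adversary}}\ \mathbb E\,Q_1(N^c),$$

where $c$ runs through the integers. We use polynomial horizons because, in a fixed finite group, one corrupted agent eventually converts everybody.

Let $\alpha^{\rm sym}_{\rm rand}(\tau)$ be the supremum of the accuracy over admissible symmetric sequences under random corruption. Define $\alpha^{\rm sym}_{\rm targ}$, $\alpha^{\rm all}_{\rm rand}$ and $\alpha^{\rm all}_{\rm targ}$ in the same way. A kernel may depend on the numerical parameters, but it carries no information about which arm is best.

## 4 Our Sampling Kernels

We give the construction in Sec. 4.1 and a comparison that simplifies its analysis in Sec. 4.2.

### 4.1 Construction Details

**(1) Cores.** A *core* consists of $k$ agents, with sampling weights $w(i,j)$ on one another and $w(i,*)$ on an external *input*. Each agent must have a path of positive weights to the input. We scale all weights by a small common factor, so that each agent's weights sum to at most $1/(2K)$. The remaining probability goes on the self-loop. We use two kinds of cores, described here before scaling.

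- In a *clique core*, $w(i,j)=1$ for all $i\ne j$, and $w(i,*)=\varepsilon$.
- A *nested core* with one agent samples the input with weight 1. To enlarge a nested core, add an agent that samples the previously added agent with a small weight $\nu$. Then redirect a fraction $1-\varepsilon$ of each old input weight to the new agent. Each enlargement has its own $\varepsilon$ and $\nu$.

**(2) Communities.** A *community* consists of $m$ copies of a core and an *audience* of $M\ge\lceil\ln^2N\rceil$ further agents. Sampling the input means sampling a uniform member of the audience. An audience member samples a uniform one of the $mk$ core agents with probability $\lambda=\kappa/\lceil\ln^2N\rceil$, where $\kappa>0$ is a constant. Otherwise it samples itself. A copy of the core is *clean* if it contains no corrupted agent.

**(3) The network.** We divide the agents into communities, and any leftover agents sample themselves. If $W^0$ is the resulting kernel, we use

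$$W=(1-N^{-2})W^0+N^{-2}\overline W.$$

Then $H\le N^3$, and $W(i,i)\ge1-1/K$ for all $i$ when $N$ is large.

### 4.2 Discussion

It suffices to study the following *binary process*. Its state is a set $\xi$ of honest agents, which we identify with its indicator vector. Corrupted agents always have value 0. In each round, every honest agent $i$ draws $J\sim W(i,\cdot)$ and a uniform $U\in[0,1]$, and sets

$$\xi_i'=\begin{cases}\xi_J,&U\le p_2,\\ \max\{\xi_i,\xi_J\},&p_2<U\le p_1,\\ \xi_i,&U>p_1.\end{cases}\tag{2}$$

This rule is monotone in $\xi$. A 0 becomes a 1 with probability $p_1W(i,\xi)$, and a 1 becomes a 0 with probability $p_2(1-W(i,\xi))$.

**Lemma 1.**

*(a) Suppose $W(i,i)\ge1-1/K$ for all $i$. Against any adversary, the set of honest agents holding $a_1$ stochastically dominates the binary process started after round 1 from independent Bernoulli$(x_0)$ values.*

*(b) Suppose the corrupted agents always recommend $a_2$. Outside an event of probability at most $N(1-x_0)^N$, the set of honest agents holding $a_1$ is dominated by the binary process started after round $N$ from all honest agents.*

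*Proof.* Agents update independently given the past, and (2) is monotone. It is therefore enough to compare one-step probabilities.

(a) Let $D$ be the set of honest agents holding $a_1$. In round 1, each honest agent joins $D$ with probability at least $x_0$. Later, a member leaves with probability at most $p_2(1-W(i,D))$. A non-null non-member joins with probability at least $p_1W(i,D)$. A null agent joins with probability at least $p_1((1-\mu)W(i,D)+\mu/K)$. This is at least $p_1W(i,D)$, because $W(i,D)\le1/K$.

(b) Outside the stated event, no honest agent is null after round $N$. Let $D$ be the set of honest agents not holding $a_2$. A member leaves with probability exactly $p_2(1-W(i,D))$, and a non-member joins with probability at most $p_1W(i,D)$. ∎

## 5 Analysis

Sec. 5.1 shows that our kernels learn the best arm. We prove their optimality under random corruption in Sec. 5.2, and treat targeted corruption in Sec. 5.3.

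### 5.1 Learnability

A clean core is *driven at level* $x\in(0,1)$ if it follows (2) and each sample of the input is an independent Bernoulli$(x)$ value. The core reaches the all-zero state in $k$ rounds if every agent keeps copying along a shortest path to the input and the input keeps returning 0. The driven core therefore converges geometrically to a unique stationary law, uniformly for $x$ in compact subsets of $(0,1)$.

Let $f_i(x)$ be the stationary probability that agent $i$ has value 1, and put

$$F_R(x)=\frac{Rx}{Rx+1-x}.$$

The map $F_R$ multiplies odds by $R$. A family of cores *attains gain $R$* if, for every compact $I\subset(0,1)$ and every $\delta>0$, some member satisfies $|f_i-F_R|\le\delta$ on $I$ for all $i$.

**Lemma 2.** *Clique cores with $k$ agents attain gain $\rho^k$. Nested cores with $k$ agents attain gain $\rho^{2^k-1}$.*

*Proof.* If all weights are scaled by $\eta$, the transition matrix is $\mathrm{Id}+\eta\mathcal L_x+O(\eta^2)$, where $\mathcal L_x$ generates the corresponding continuous-time chain. As $\eta_n\to0$ and $x_n\to x\in(0,1)$, every limit of stationary laws is the unique stationary law of $\mathcal L_x$. Convergence is thus uniform on compact sets, and we may work in continuous time.

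In a clique core, the number $n$ of ones increases at rate $p_1(k-n)(n+\varepsilon x)$ and decreases at rate $p_2n(k-n+\varepsilon(1-x))$. By detailed balance, its stationary law is proportional to

$$\rho^n\binom kn\prod_{j=0}^{n-1}(\varepsilon x+j)\prod_{j=0}^{k-n-1}(\varepsilon(1-x)+j).$$

The terms with $0<n<k$ are $O(\varepsilon^2)$. The terms $n=k$ and $n=0$ have order $\varepsilon$, and their ratio tends to $\rho^kx/(1-x)$ as $\varepsilon\to0$. This proves the first claim.

A nested core with one agent has gain $\rho$. We show that adding agent $k+1$ turns gain $R$ into gain $\rho R^2$. Let $f_i$ refer to the old core. While the new agent has value 0 or 1, the old core is driven at level

$$x^-=\varepsilon x\qquad\text{or}\qquad x^+=1-\varepsilon(1-x),$$

respectively. As $\nu\to0$, every limit of stationary laws is stationary for the chain with the new agent frozen. In the limit, conditionally on the new agent, the old core thus has its stationary law at $x^-$ or $x^+$.

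For every $\nu$, the upward and downward flips of the new agent balance. Its limiting probability $\pi$ of having value 1 therefore satisfies

$$\frac{\pi}{1-\pi}=\rho\,\frac{f_k(x^-)}{1-f_k(x^+)}.$$

An old agent $i$ has value 1 with limiting probability $(1-\pi)f_i(x^-)+\pi f_i(x^+)$. As above, the convergence is uniform on compact sets.

As $\varepsilon\to0$, we have $F_R(x^-)\sim R\varepsilon x$ and $1-F_R(x^+)\sim\varepsilon(1-x)/R$, uniformly on $I$. With $F_R$ in place of each $f_i$, all the probabilities above tend to $F_{\rho R^2}(x)$. So we first choose $\varepsilon$, then an old core that is accurate enough at the levels $x^\pm$ for $x\in I$, and finally $\nu$. Since $2(2^k-1)+1=2^{k+1}-1$, the second claim follows. ∎

The audience changes slowly, so the cores have time to equilibrate. Let $x(t)$ be the fraction of the audience with value 1. The next lemma is proved in the appendix.

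**Lemma 3.** *Suppose a family of cores attains gain $R$. Let $\sigma,\beta\in(0,1]$ and $0<b<\sigma$ satisfy*

$$p_1(\sigma-x)\,\beta F_R(x)>p_2x\,(1-\beta F_R(x))\qquad\text{for }0<x\le b.\tag{3}$$

*For every $\delta\in(0,b/2)$, the family contains a core with the following property for each $\kappa>0$. Consider a community with at least $\sigma M$ honest audience members and at least $\beta m$ clean copies, started as in Lemma 1(a). There is a constant $C$ such that, for every fixed $c$:*

1. *With probability $1-e^{-\Omega(\ln^2N)}$, we have $x(t)\ge b-\delta$ throughout $C\ln^2N\le t\le N^c$.*
2. *At each such time, for large $N$, every agent of a clean copy has value 1 with probability at least $F_R(b-\delta)-\delta$.*

**Theorem 1.** *For every $k\ge1$,*

$$\alpha^{\rm sym}_{\rm rand}(\tau)\ge(1-\tau)^k\left(1-\frac{\tau}{(1-\tau)(\rho^{k+1}-1)}\right),\tag{4}$$

$$\alpha^{\rm all}_{\rm rand}(\tau)\ge(1-\tau)^k\left(1-\frac{\tau}{(1-\tau)(\rho^{2^k}-1)}\right).\tag{5}$$

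*Moreover, for $k=\lceil\log_2(1+\Delta^{-1}\ln(16/\tau^2))\rceil$,*

$$\alpha^{\rm all}_{\rm targ}(\tau)\ge1-(k+3)\tau.\tag{6}$$

*Proof.* By Lemma 1(a), we may work with the binary process.

For (4) and (5), use communities with $m=1$ and $M=\lceil\ln^2N\rceil$. The audiences contain all but $o(N)$ agents. A core is clean with probability $(1-\tau)^k$. For any $\sigma<1-\tau$, its audience has at least $\sigma M$ honest members with probability $1-o(1)$.

With $\beta=1$, condition (3) reads $\rho R(\sigma-x)>1-x$. It holds for every positive $b<(\rho R\sigma-1)/(\rho R-1)$. Apply Lemma 3, and let $\sigma$, $b$ and $\delta$ approach their limits. Dividing by the honest fraction $1-\tau$, we obtain accuracy arbitrarily close to

$$(1-\tau)^k\,\frac{\rho R(1-\tau)-1}{(1-\tau)(\rho R-1)}$$

whenever this is positive. Lemma 2 gives the two formulas. For a clique core with scaled input weight $w_*$, the choice $\kappa=kw_*$ makes $W$ symmetric.

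For (6), we may assume $(k+3)\tau<1$. Use one community with $M=\lceil2\tau N\rceil$ and $m=\lfloor(N-M)/k\rfloor$ nested cores. Since $\ln\rho\ge\Delta$, the gain satisfies $R\ge16/\tau^2$.

At least half of the audience is honest, and at most $\tau N$ copies are not clean. The clean copies thus contain at least $(1-(k+2)\tau-o(1))N$ agents, which exceeds $\tau N$. We may take $\sigma=1/2$, $\beta=\tau$ and $b=\tau/8$. For $x\le b$,

$$F_R(x)\ge\frac{x}{x+1/R}\ge\frac{4x}\tau,$$

so the left side of (3) exceeds $p_1x$, and (3) holds. Also $1-F_R(b)\le1/(Rb)\le\tau/2$. For small $\delta$, each agent of a clean copy therefore has value 1 with probability at least $1-\tau$. The accuracy is at least $(1-(k+2)\tau)(1-\tau)\ge1-(k+3)\tau$. ∎

**Remark 1.** These accuracies are reached, up to any fixed error, in $O(\log^2N)$ rounds from the null start. The hidden constant depends on $\Delta$ and the other parameters, and we have not estimated it. Since there are many independently corrupted communities, (4) and (5) also hold with high probability, up to any fixed error.

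### 5.2 Reliability under Random Corruption

Reading (2) backwards in time gives a set-valued Markov chain $A_t$, which we call the *search*. In each step, every $i\in A_t$ draws $(J,U)$ and is replaced by $\{J\}$, $\{i,J\}$ or $\{i\}$, according to the three cases of (2). The union of these sets is $A_{t+1}$. The search is *confined to $S$* if elements outside $S$ are deleted after each step.

For the confined search, and the binary process with all agents outside $S$ held at 0, unfolding (2) gives

$$\mathbb P(v\in\xi_t\mid\xi_0=B)=\mathbb P(A_t\cap B\ne\emptyset\mid A_0=\{v\}),\qquad v\in S,\ B\subseteq S.\tag{7}$$

An *exit* of the confined search is a draw with $J\notin S$ and $U\le p_1$. It *lands* at $J$. The confined search can become empty only in a step containing an exit.

The next lemma bounds the amplification available inside any $k$ agents, whatever the weights.

**Lemma 4.** *Let $W$ be irreducible, $|S|=k<N$ and $v\in S$. The search from $\{v\}$ confined to $S$ has at most $\Gamma_k$ exits in expectation, and its expected lifetime is at most $\Gamma_kH/p_1$. Here we may take*

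*(a) $\Gamma_k=e^{\theta k}$ if $W$ is doubly stochastic;*

*(b) $\Gamma_k=\exp(\theta k2^k)$ in general.*

*Proof.* Let $g(u)$ be the expected number of visits to $u$ by the $W$-walk from $v$ before it leaves $S$, with $g=0$ outside $S$. Then $\sum_ug(u)W(u,S^c)=1$ and $\sum_ug(u)\le H$. Moreover,

$$\sum_ug(u)W(u,w)=g(w)-\mathbf 1\{w=v\}\qquad(w\in S).\tag{8}$$

Let $n(u)=\sum_{t\ge0}\mathbb P(u\in A_t)$. The expected number of exits is $\sum_up_1n(u)W(u,S^c)$, and the expected lifetime is at most $\sum_un(u)$. It therefore suffices to prove

$$p_1n(u)\le\Gamma_k\,g(u).\tag{9}$$

By (7), $n(u)$ is the expected total time for which $v\in\xi_t$, when $\xi_0=\{u\}$ and the agents outside $S$ are held at 0. Put $\psi=\ln\frac{1-p_2}{1-p_1}$. Direct calculation gives

$$p_2(e^\theta-1)=e^\psi-1,\qquad p_1(1-e^{-\theta})=1-e^{-\psi},\qquad \rho e^\psi=e^\theta.$$

(a) Let $i\in S$ and $y=W(i,\xi)$. The conditional mean of $e^{\theta(\xi_i-\xi_i')}$ is $1+(1-y)(e^\psi-1)$ if $\xi_i=1$, and $1-y(1-e^{-\psi})$ if $\xi_i=0$. In both cases, convexity of the exponential gives

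$$\mathbb E\big[e^{\theta(\xi_i-\xi'_i)}\mid\xi\big]\ge e^{\psi(\xi_i-W(i,\xi))}.\tag{10}$$

For $h\ge0$, let $S_h=\{i:g(i)>h\}$ and $m_h(\xi)=|S_h\setminus\xi|$. Define

$$V(\xi)=\int_0^\infty\big(e^{\theta|S_h|}-e^{\theta m_h(\xi)}\big)\,dh\ \ge0.$$

By independence, (10) and the inequality $e^s\ge1+s$,

$$\mathbb E\big[e^{\theta m_h(\xi')}\mid\xi\big]\ge e^{\theta m_h(\xi)}\Big(1+\psi\sum_{i\in S_h}(\xi_i-W(i,\xi))\Big).$$

Let $\varphi(s)=\int_0^se^{\theta m_h(\xi)}dh$. Integrating over $h$, we get

$$V(\xi)-\mathbb E[V(\xi')\mid\xi]\ge\psi\sum_{w\in\xi}\Big(\varphi(g(w))-\sum_iW(i,w)\varphi(g(i))\Big).$$

Since $m_h(\xi)$ is nonnegative and nonincreasing in $h$, the function $\varphi$ is concave with slope at least 1. The columns of $W$ sum to 1, so Jensen's inequality and (8) give

$$\sum_iW(i,w)\varphi(g(i))\le\varphi\big(g(w)-\mathbf 1\{w=v\}\big)\le\varphi(g(w))-\mathbf 1\{w=v\}.$$

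Thus $V$ decreases in expectation by at least $\psi\,\mathbf 1\{v\in\xi\}$ in each round. Summing over rounds,

$$\psi\,n(u)\le V(\{u\})\le g(u)\,e^{\theta k}(1-e^{-\theta}).$$

As $p_1(1-e^{-\theta})=1-e^{-\psi}\le\psi$, this proves (9).

(b) Compare the binary process with the neutral one obtained by replacing $p_2$ with $p_1$. The neutral search is a single walker that takes a $W$-step with probability $p_1$, so its value of $n(u)$ is $g(u)/p_1$. Each transition probability of the original binary process lies between $\rho^{-k}$ and $e^{\psi k}$ times its neutral counterpart.

Both chains have $d=2^k-1$ transient states and the absorbing state $\emptyset$. We use the Green tree formula [16], in which a forest is weighted by the product of its transition probabilities. It expresses the expected number of visits to $B'$ from $B$ as a ratio. The numerator is the total weight of spanning forests rooted at $\{\emptyset,B'\}$ in which $B$ leads to $B'$. The denominator is the total weight of spanning trees rooted at $\emptyset$.

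These forests have $d-1$ edges and these trees have $d$ edges. Each expected visit count is therefore at most $e^{\psi k(d-1)}\rho^{kd}\le e^{\theta kd}$ times its neutral value. Summing over $B'\ni v$ proves (9). ∎

We now let $S$ grow by one agent at a time.

**Lemma 5.** *Let $\Gamma_j$ be as in Lemma 4. For every $k\ge1$, the accuracy $\alpha$ of an admissible sequence under random corruption satisfies*

$$\alpha\le(1-\tau)^k\prod_{j=1}^k\Gamma_j,\tag{11}$$

$$1-\alpha\ge\big(1-(1-\tau)^k\big)\Big(1-\sum_{j=1}^k(\Gamma_j-1)\Big).\tag{12}$$

*Proof.* Given the corrupted set, let $s_t(v)$ be the probability that the search from $\{v\}$, confined to the honest agents, survives $t$ steps. Set $s_t(v)=0$ for corrupted $v$. This quantity is nonincreasing in $t$.

Let $L=\lceil NH\rceil$, which is polynomial in $N$. The honest fraction converges in probability to $1-\tau$. By Lemma 1(b) and (7), it suffices to bound $\mathbb E[s_{kL}(v_0)\mid v_0\text{ honest}]$, uniformly in $v_0$. By Lemma 4 and Markov's inequality, a search confined to at most $k$ agents survives $L$ steps with probability $O(1/N)$.

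For (11), let $E_S(v,u)$ be the expected number of exits landing at $u$ for the search from $\{v\}$ confined to $S$. This number does not depend on the corrupted set. If $v\in S$ and all of $S$ is honest, then

$$s_{t+L}(v)\le O(1/N)+\sum_{u\notin S}E_S(v,u)\,s_t(u).$$

Indeed, a surviving line of descent either stays in $S$ for $L$ steps, or first leaves $S$ through an exit and then survives at least $t$ more steps. Those later steps are independent of the exit.

Apply this inequality successively with $S_j=\{v_0,\dots,v_{j-1}\}$. We obtain

$$s_{kL}(v_0)\le O(1/N)+\sum_{v_1,\dots,v_k}\mathbf 1\{v_1,\dots,v_k\text{ honest}\}\prod_{j=1}^kE_{S_j}(v_{j-1},v_j),$$

where $v_0,\dots,v_k$ are distinct. Each indicator has mean $(1-\tau)^k$, and the products sum to at most $\prod_j\Gamma_j$. This proves (11).

For (12), run the search from $\{v_0\}$ without deletions, so that it is independent of the corrupted set. Stage $j$ starts from $\{v_{j-1}\}$ and ends at the first step that leaves $S_j$. It *succeeds* if it lasts at most $L$ steps and ends in a singleton, which we call $\{v_j\}$.

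The search confined to $S_j$ has at least one exit almost surely. It therefore has two or more with probability at most $\Gamma_j-1$. If it has exactly one, it becomes empty at that step, and the unconfined search becomes a singleton. Hence all $k$ stages succeed with probability at least $1-\sum_j(\Gamma_j-1)-O(1/N)$.

In that case, the search confined to the honest agents dies by step $kL$ if any of $v_1,\dots,v_k$ is corrupted. This has conditional probability $1-(1-\tau)^k$. ∎

**Theorem 2.** *Fix $p_2\in(0,1)$. There are constants $c,C>0$ such that, for all sufficiently small $\Delta$ and all $\tau\in(0,1/2]$,*

$$e^{-C(z+z^2)}\le\alpha^{\rm sym}_{\rm rand}(\tau)\le e^{-c(z+z^2)},\qquad z=\tau/\sqrt\Delta.$$

*The upper bound holds for all doubly stochastic kernels.*

*Proof.* Both $s=\rho-1$ and $\theta$ are $\Theta(\Delta)$. We may assume $s\le1$ and $\theta\le1/4$.

For the lower bound, put $y=\tau/\sqrt s$ and take $k=\lceil4(\tau+\sqrt s)/s\rceil$ in (4). The first factor is at least $e^{-2\tau k}\ge e^{-8y^2-10y}$. Since $\rho^{k+1}-1\ge ks$, the second is at least $1-y/(1+y)\ge e^{-y}$.

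For the upper bound, put $y=\tau/\sqrt\theta$. If $y\ge1$, take $k=\lfloor\tau/(2\theta)\rfloor\ge\tau/(4\theta)$ in (11). This gives

$$\alpha\le e^{-\tau k+\theta k^2}\le e^{-y^2/8}.$$

If $y<1$, take $k=\lfloor1/(2\sqrt\theta)\rfloor\ge1/(4\sqrt\theta)$. Then $\sum_{j\le k}(e^{\theta j}-1)\le2\theta k^2\le1/2$, and (12) gives

$$1-\alpha\ge\tfrac12(1-e^{-y/4})\ge y/10.$$

In both cases $\alpha\le e^{-(y+y^2)/20}$. ∎

**Theorem 3.** *Fix $p_2\in(0,1)$. As $\Delta\to0$, uniformly in $\tau\in(0,1/2]$,*

$$\alpha^{\rm all}_{\rm rand}(\tau)=(1-\tau)^{(1+o(1))\log_2(1/\Delta)}.$$

*Proof.* Take $k=\lceil\ell\rceil+2$ in (5). Then $\rho^{2^k}-1\ge2^k\Delta\ge4$, so the accuracy is at least $(1-\tau)^{\lceil\ell\rceil+3}$.

For the upper bound, take $k=\lfloor\ell-4\log_2\ell\rfloor$. Then

$$\sum_{j\le k}\ln\Gamma_j\le2\theta k2^k=O(\ell^{-3}).$$

If $\tau\ge\ell^{-2}$, this is $o(\tau)$, and (11) gives $\alpha\le(1-\tau)^{k-o(1)}$. If $\tau<\ell^{-2}$, then $k\tau=o(1)$, and (12) gives $\alpha\le1-(1-o(1))k\tau=(1-\tau)^{(1-o(1))k}$. ∎

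**Remark 2.** When random corruptions are rare, each one misleads $\Theta(1/\Delta)$ honest agents under uniform sampling. The best symmetric kernel reduces this number to $\Theta(1/\sqrt\Delta)$. The best kernel overall reduces it to $(1+o(1))\log_2(1/\Delta)$.

### 5.3 Reliability under Targeted Corruption

A targeted adversary can imitate random corruption at any rate $\tau'<\tau$, and exceeds its budget with probability $o(1)$. Hence $\alpha^{\rm all}_{\rm targ}(\tau)\le\alpha^{\rm all}_{\rm rand}(\tau')$. Combining this with (6) and Theorem 3 gives the following.

**Corollary 1.** *Fix $\alpha,p_2\in(0,1)$. As $\Delta\to0$, the supremum of those $\tau$ with $\alpha^{\rm all}_{\rm targ}(\tau)\ge\alpha$ lies between*

$$\frac{1-\alpha-o(1)}{\log_2(1/\Delta)}\qquad\text{and}\qquad\frac{\ln(1/\alpha)+o(1)}{\log_2(1/\Delta)}.$$

Symmetric kernels, on the other hand, lose their advantage. We use the following result from social choice.

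**Lemma 6** (Charikar et al. [15, Theorem 2]). *Consider a probability distribution on strict rankings of $N$ candidates, and let $1\le n\le N$. There is a set $Z$ of $n$ candidates such that each $u\notin Z$ is ranked above all of $Z$ with probability at most $10/n$.*

The cited theorem has constant $9.8217$ and is stated for finitely many voters. It extends to arbitrary distributions by rational approximation, since there are finitely many sets $Z$.

**Theorem 4.** *For every irreducible symmetric kernel, there is a set of at most $\big\lceil\frac{40\Delta}{p_1(1-p_1)}N\big\rceil$ agents with the following property. If they always recommend $a_2$, then some honest agent holds $a_1$ after round $N+t$ with probability at most*

$$N(1-x_0)^N+\tfrac43NH\,e^{-p_2t/(2H)}.$$

*Consequently, $\alpha^{\rm sym}_{\rm targ}(\tau)=0$ for $\tau>\frac{40\Delta}{p_1(1-p_1)}$. Conversely, $\alpha^{\rm sym}_{\rm targ}(\tau)\ge1-\frac{\tau p_2}{(1-\tau)\Delta}$ for every $\tau$.*

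*Proof.* Put $\Lambda=p_1(1-p_1)/(4\Delta)$ and $n=\lceil10N/\Lambda\rceil$. We may assume $n<N$. Start a $W$-walk at a uniform agent, and rank the agents in order of first visit. Corrupt the set $Z$ that Lemma 6 gives for this random ranking.

Let $S=Z^c$, let $W_S$ be the restriction of $W$ to $S$, and put $G=(\mathrm{Id}-W_S)^{-1}$ and $T=G\mathbf 1$. The matrix $G$ is symmetric and positive definite, with nonnegative entries. The number $T(u)$ is the expected time to hit $Z$ from $u$, so $1\le T(u)\le H$.

A walk from $w\in S$ visits $u$ before $Z$ with probability $G(w,u)/G(u,u)$. By symmetry, $u$ is therefore ranked above all of $Z$ with probability $T(u)/(NG(u,u))$. Our choice of $Z$ gives

$$T(u)\le\Lambda\,G(u,u)\qquad(u\in S).\tag{13}$$

For the binary process, define

$$V(\xi)=\langle\xi,T\rangle-\tfrac14\langle\xi,G\xi\rangle.$$

Since $0\le\langle\xi,G\xi\rangle\le\langle\xi,T\rangle$, we have $\frac34|\xi|\le V(\xi)\le H|\xi|$. Given $\xi$, the mean of the next state is

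$$q=\xi-p_2(\mathrm{Id}-W_S)\xi+d,\qquad d_u=\Delta(1-\xi_u)W(u,\xi)\ge0.$$

By symmetry, the linear part of $V$ satisfies

$$\mathbb E\langle\xi',T\rangle=\langle\xi,T\rangle-p_2|\xi|+\langle d,T\rangle.$$

For the quadratic part, independence gives

$$\mathbb E\langle\xi',G\xi'\rangle=\langle q,Gq\rangle+\sum_uG(u,u)\,q_u(1-q_u).$$

Positive definiteness and $\langle\xi,Gd\rangle\ge0$ imply

$$\langle q,Gq\rangle\ge\langle\xi,G\xi\rangle+2\langle\xi,G(q-\xi)\rangle\ge\langle\xi,G\xi\rangle-2p_2|\xi|.$$

If $\xi_u=0$, then $q_u=p_1W(u,\xi)\le p_1$, and so $q_u(1-q_u)\ge4\Lambda d_u$. The same inequality holds if $\xi_u=1$, since then $d_u=0$. Combining these estimates with (13),

$$\mathbb E V(\xi')-V(\xi)\le-\frac{p_2}2|\xi|+\sum_ud_u\big(T(u)-\Lambda G(u,u)\big)\le-\frac{p_2}{2H}V(\xi).$$

Iteration, Markov's inequality and Lemma 1(b) prove the first two claims.

The converse is the bound (1) of [1], which we verify in our model. Take $W=(1-1/K)\mathrm{Id}+\overline W/K$. Let $\tau'\le\tau$ be the corrupted fraction and put $x^*=1-p_1\tau'/\Delta$. We may assume that the claimed bound is positive, so that $x^*$ is bounded away from 0.

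The fraction $x=|\xi|/N$ has expected increment $(\Delta/K)\,x(x^*-x)$. By Hoeffding's inequality, with high probability all of the first $N^c$ increments are within $N^{-1/3}$ of their conditional means. Starting as in Lemma 1(a), $x$ thus exceeds $x^*-\delta$ after $O(1)$ rounds and stays above it, for any fixed $\delta>0$. Finally,

$$\frac{x^*}{1-\tau'}=1-\frac{\tau'p_2}{(1-\tau')\Delta}\ge1-\frac{\tau p_2}{(1-\tau)\Delta}.\qquad∎$$

**Remark 3.** Against an adversary who knows the network, no choice of graph or MHRW length improves on full mixing by more than a constant factor, for fixed $\alpha$ and $p_2$. Corollary 1 shows that the same agents, with the same memory, do far better once symmetry is dropped.

## 6 Numerical Results

Table 2 lists corrupted fractions at which accuracy $0.9$ is guaranteed when $p_2=1/2$. The entries are evaluations of (1), (4) and (6) for $N\to\infty$, and involve no simulation.

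**Table 2. Tolerated fraction $\tau$, with the core size $k$ in parentheses.**

| $\Delta$ | Uniform sampling | Clique cores, random corruption | Nested cores, targeted corruption |
|---|---|---|---|
| $10^{-4}$ | $\approx2\times10^{-5}$ | $7\times10^{-4}$ (70) | $4.7\times10^{-3}$ (18) |
| $10^{-6}$ | $\approx2\times10^{-7}$ | $7\times10^{-5}$ (700) | $3.7\times10^{-3}$ (24) |
| $10^{-8}$ | $\approx2\times10^{-9}$ | $7\times10^{-6}$ (7000) | $2.9\times10^{-3}$ (31) |

Shrinking the gap by a factor of $10^4$ costs uniform sampling the same factor. It costs clique cores a factor of 100, and nested cores less than a factor of two.

## 7 Conclusion and Future Work

We have determined, up to constant factors, how much corruption the sample-and-adopt dynamics can tolerate on the best sampling network. Symmetric kernels tolerate a fraction $\Theta(\sqrt\Delta)$ placed at random and a fraction $\Theta(\Delta)$ placed by an adversary. Arbitrary kernels tolerate $\Theta(1/\log(1/\Delta))$ in both cases.

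Two questions remain open. First, our symmetric construction uses weighted proposals. For the unweighted MHRWs of [1], we know only that the best tolerance to random corruption lies between orders $\Delta$ and $\sqrt\Delta$. Second, nested cores rely on widely separated time scales. It would be useful to know how much of their reliability survives when both the group size and the learning time must be polynomial in $1/\Delta$.

## Appendix

We prove Lemma 3 by a drift argument in the style of [17]. By monotonicity, we may let every sample from the component $N^{-2}\overline W$ return 0. The community then evolves on its own. All estimates below are uniform over the corrupted sets allowed by the lemma.

**Choice of the core.** Put $b_0=\min\{\sigma x_0,b\}/4$ and

$$D(x,y)=p_1(\sigma-x)y-p_2x(1-y).$$

By (3) and compactness, we can choose a core and $\gamma>0$ such that $f=\frac1k\sum_if_i$ satisfies $D(x,\beta f(x))\ge\gamma$ on $[b_0,b]$. We also require $f_i(b-\delta)\ge F_R(b-\delta)-\delta/2$ for all $i$.

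Let $y(t)$ be the fraction of core agents with value 1, and put $Y(t)=x(t)/\lambda$. The conditional expected increment of $Y$ in one round is at least $D(x(t),y(t))-o(1)$.

**Drift over a block.** Divide time into blocks of a constant length $L$. Let $B$ count the samples in a block that audience members draw from the cores or from $\overline W$. It is dominated by a $\mathrm{Bin}(ML,2\lambda)$ variable, and $Y$ moves by at most $X=B/(M\lambda)$ during the block. Since $M\lambda\ge\kappa$,

$$\mathbb E e^{X}\le\exp\big(2LM\lambda(e^{1/(M\lambda)}-1)\big)\le\exp\big(2L\kappa(e^{1/\kappa}-1)\big).\tag{14}$$

In particular, $x(t)$ moves by $O(\lambda)=o(1)$ in expectation during a block.

Condition on a starting state with $x\in[b_0,b]$. Each clean copy samples its input at most $kL$ times in the block. It can therefore be coupled with the core driven at level $x$, so that the two agree throughout the block with probability $1-o(1)$. Uniform geometric convergence gives

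$$\sum_{t\in\text{block}}\mathbb E\,y(t)\ge L\beta f(x)-C_0-o(1),$$

where $C_0$ does not depend on $L$ or on the starting state.

The function $D$ is Lipschitz in $x$. For $x\le\sigma$, it is affine in $y$ with slope in $[0,1]$. The increment $\zeta$ of $Y$ over the block thus has mean at least $\gamma L-C_0-o(1)$. Fix $L$ so that this is at least 1 for large $N$. By (14), a sufficiently small constant $s>0$ satisfies

$$\mathbb E e^{-s\zeta}\le1-s+s^2\,\mathbb E[X^2e^{sX}]\le e^{-s/2}.$$

Write $Y_n$ for the value after $n$ blocks. Then $e^{-sY_n+sn/2}$ is a supermartingale until the first block boundary at which $x\notin[b_0,b]$.

**Reaching and keeping the level $b$.** By a Chernoff bound, $x(1)\ge2b_0$ except with probability $e^{-\Omega(M)}$. By optional stopping, the values at block boundaries then fall below $b_0$ before exceeding $b$ with probability at most $e^{-sb_0/\lambda}$. They stay in $[b_0,b]$ for $\lceil4/\lambda\rceil$ blocks with probability at most $e^{-s/\lambda}$. So $x$ exceeds $b$ within $O(\ln^2N)$ rounds, except with probability $e^{-\Omega(\ln^2N)}$.

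By (14), $x$ moves by more than $\delta/4$ within a given block with probability $O(e^{-\delta/(4\lambda)})$. Otherwise, every later excursion below $b$ starts at a boundary value of at least $b-\delta/4$. Such an excursion reaches $b-3\delta/4$ at a boundary with probability at most $e^{-s\delta/(2\lambda)}$. Since $1/\lambda=\Theta(\ln^2N)$, a union bound over at most $N^c$ blocks proves the first assertion.

**The core agents.** Choose a constant $L'$ such that the core driven at level $b-\delta$ is within $\delta/4$ of stationarity after $L'$ rounds, from any state. Couple a clean copy with this driven core over the $L'$ rounds before time $t$. The copy dominates the driven core unless $x$ falls below $b-\delta$ or the copy samples from $\overline W$. After increasing $C$, both events have probability $o(1)$. This proves the second assertion. ∎
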